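\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\V}{\mathbb{V}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Deterministic Equivalents\\
for Ridge Estimation of Two-Way Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the result of He and Robin (2026) that, in a
two-way fixed effect regression on a random bipartite network, the bias and
the variance of the ridge estimator are close to their counterparts on the
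expected network. The proof applies the matrix Bernstein inequality once, to
the whole penalized Gram matrix. We recover the original bounds with their
explicit constants, with higher probability and for arbitrary link
probabilities. We also remove their dependence on the largest expected degrees.
\end{abstract}

\section{Introduction}

This paper is about ridge estimation of the regression
\[
y_{ijs}=\mu_i+\phi_j+u_{ijs},\qquad 1\le i\le n,\quad 1\le j\le p,\quad 1\le s\le d_{ij},
\]
where $d_{ij}$ counts the wage records of worker $i$ at firm $j$
\citep{AKM1999}. The counts $d_{ij}$ form a bipartite network. When that network
is poorly connected, least squares estimates of the fixed effects are imprecise
\citep{JochmansWeidner2019}, which is a reason to penalize them.

\citet{HeRobin2026} study the ridge estimator when the network is random. Their
main result (their Theorems 5.1 and 5.2) bounds the distance between the bias and
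variance of the estimator, given the network, and the same formulas evaluated at
the expected network. Their proof, the only one we know of, follows the literature
on normalized Laplacians of random graphs
\citep[see][]{Oliveira2009,ChungRadcliffe2011,QinRohe2013}. It controls in turn the
node degrees, the normalized adjacency matrix, the worker and firm Laplacians,
their inverses, their un-normalized inverses, and two further rescalings of the
adjacency matrix, each of which needs its own matrix concentration bound. The bias
and the variance are then assembled from these pieces.

We show that this chain of estimates can be skipped. Both moments are polynomials,
of degree one and two, in the inverse of the penalized Gram matrix $G$. Unlike the
worker and firm Laplacians, which are its Schur complements, $G$ is a constant plus
a sum of independent rank-one matrices. One application of the matrix Bernstein
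inequality therefore places $G$ between $(1-\eta)\E G$ and $(1+\eta)\E G$ for an
explicit $\eta$. Because this error is relative, it passes to the inverse at no
cost, and the result follows.

The device of measuring the error relative to $\E G$ is well known. It goes back to
\citet{Rudelson1999} and underlies the graph sparsification method of
\citet{SpielmanSrivastava2011}. The closest works to ours are
\citet{HsuKakadeZhang2014}, who analyze ridge regression with i.i.d.\ regressors by
whitening with the regularized second moment matrix under a bounded leverage
condition, and \citet{Calandriello2018}, who approximate regularized Laplacians by
sampling edges according to ridge leverage scores \citep[see
also][]{AlaouiMahoney2015,CohenMuscoMusco2017}. Our contribution is to observe that
this device, with an elementary bound on the leverage of a worker-firm match, gives
the theorems of He and Robin for all values of their parameters, and in a sharper
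form.

Sections \ref{sec:model} and \ref{sec:network} set up the regression and the
network. Section \ref{sec:concentration} states the concentration inequality, and
Section \ref{sec:ridge} its consequences for the bias and the variance. Section
\ref{sec:comparison} deduces the original statements. All proofs are collected in
the Appendix, where the main argument occupies \ref{app:leverage}--\ref{app:moments}.

\section{The fixed effect model}\label{sec:model}

Throughout, $\norm{\cdot}$ is the Euclidean or spectral norm and $\preceq$ is the
positive semidefinite order. The subscripts $w$ and $f$ refer to the worker and firm
blocks. The \emph{firm analog} of a definition or statement is obtained by exchanging
the roles of workers and firms; all our assumptions are invariant under this exchange.

\subsection{The ridge estimator}

Stack the observations as $Y=X\beta+U$ with $\beta=(\mu^\top,\phi^\top)^\top$. The
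matrix $X$ has $d_{ij}$ rows equal to $x_{ij}^\top$, where
$x_{ij}\in\mathbb{R}^{n+p}$ has ones in positions $i$ and $n+j$ and zeros elsewhere.
Fix penalties $\lambda_w,\lambda_f>0$ and put
$\Lambda=\diag(\lambda_wI_n,\lambda_fI_p)$. The ridge estimator is
$\widehat\beta=G^{-1}X^\top Y$, where
\[
G=\Lambda+X^\top X=\Lambda+\sum_{i,j}d_{ij}x_{ij}x_{ij}^\top
=\begin{pmatrix}D_{w,\lambda}&B\\B^\top&D_{f,\lambda}\end{pmatrix}.
\]
Here $B=(d_{ij})$, $D_{w,\lambda}=\diag(d_{i\cdot}+\lambda_w)$ and
$D_{f,\lambda}=\diag(d_{\cdot j}+\lambda_f)$, with degrees $d_{i\cdot}=\sum_jd_{ij}$
and $d_{\cdot j}=\sum_id_{ij}$. Since $G\succeq\Lambda$, the rescaled inverse
\begin{equation}\label{eq:R}
R=\Lambda^{1/2}G^{-1}\Lambda^{1/2}\qquad\text{satisfies}\qquad 0\preceq R\preceq I.
\end{equation}
In terms of the regularized worker Laplacian
$\widetilde L_{w,\lambda}=D_{w,\lambda}-BD_{f,\lambda}^{-1}B^\top$, the block
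inversion formula reads
\begin{equation}\label{eq:block}
G^{-1}=\begin{pmatrix}0&0\\0&D_{f,\lambda}^{-1}\end{pmatrix}
+\begin{pmatrix}I_n\\-D_{f,\lambda}^{-1}B^\top\end{pmatrix}
\widetilde L_{w,\lambda}^{-1}
\begin{pmatrix}I_n&-BD_{f,\lambda}^{-1}\end{pmatrix}.
\end{equation}
In particular $\widetilde L_{w,\lambda}^{-1}=R_{ww}/\lambda_w$ has norm at most
$1/\lambda_w$.

\subsection{Conditional bias and variance}

As in \citet{HeRobin2026}, let $\mu=Z_w\mu^*+U_w$ and $\phi=Z_f\phi^*+U_f$. The
vectors $\mu^*,\phi^*\in\mathbb{R}^K$ are fixed group effects, and $Z_w,Z_f$ are fixed
$0/1$ membership matrices with a single one in each row. Given $X$, the vectors
$U,U_w,U_f$ are centered and mutually uncorrelated, with variances $\sigma^2I$,
$\sigma_w^2I_n$ and $\sigma_f^2I_p$. Write
\[
\overline\beta=\begin{pmatrix}Z_w\mu^*\\Z_f\phi^*\end{pmatrix},\qquad
\Gamma=\diag(c_wI_n,c_fI_p),\qquad
c_w=\lambda_w\sigma_w^2-\sigma^2,\qquad c_f=\lambda_f\sigma_f^2-\sigma^2 .
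\]
We have $\widehat\beta-\beta=G^{-1}(X^\top U-\Lambda\beta)$. Given $X$, the vector
$X^\top U-\Lambda\beta$ has mean $-\Lambda\overline\beta$ and variance
$\sigma^2(G-\Lambda)+\Lambda\V(\beta\mid X)\Lambda=\sigma^2G+\Lambda^{1/2}\Gamma\Lambda^{1/2}$.
Hence the bias $b=\E(\widehat\beta-\beta\mid X)$ and the variance
$V=\V(\widehat\beta-\beta\mid X)$ are given by
\begin{equation}\label{eq:moments}
\Lambda^{1/2}b=-R\Lambda^{1/2}\overline\beta,\qquad
\Lambda^{1/2}V\Lambda^{1/2}=\sigma^2R+R\Gamma R .
\end{equation}
By \eqref{eq:block}, their worker blocks are
\begin{align*}
b_{\mu,\lambda}&=\widetilde L_{w,\lambda}^{-1}
\bigl(-\lambda_wZ_w\mu^*+\lambda_fBD_{f,\lambda}^{-1}Z_f\phi^*\bigr),\\
V_{w,\lambda}&=\sigma^2\widetilde L_{w,\lambda}^{-1}+\widetilde L_{w,\lambda}^{-1}
\bigl(\lambda_wc_wI_n+\lambda_fc_fBD_{f,\lambda}^{-2}B^\top\bigr)\widetilde L_{w,\lambda}^{-1}.
\end{align*}
These, and their firm analogs $b_{\phi,\lambda}$ and $V_{f,\lambda}$, are the quantities
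that He and Robin study. We will work with \eqref{eq:moments} instead.

\section{A random network model}\label{sec:network}

\paragraph{Links}
The $d_{ij}$ are independent Bernoulli variables with arbitrary means $p_{ij}$. The
degree-corrected stochastic block model of \citet{HeRobin2026}, conditional on node
types, is a special case. Let $\underline\delta_w$ and $\overline\delta_w$ be the
smallest and largest expected worker degrees, define $\underline\delta_f$ and
$\overline\delta_f$ likewise, and set
\[
M=(\underline\delta_w+\lambda_w)^{-1}\vee(\underline\delta_f+\lambda_f)^{-1},
\]
where $\vee$ denotes the maximum.

\paragraph{Deterministic equivalents}
A Gothic letter denotes the result of replacing every $d_{ij}$ by $p_{ij}$. Thus
$\mathfrak{B}=(p_{ij})$, $\mathfrak{G}=\E G$ and
$\mathfrak{R}=\Lambda^{1/2}\mathfrak{G}^{-1}\Lambda^{1/2}$. The deterministic
equivalents $\mathfrak{b}$ and $\mathfrak{V}$ are given by \eqref{eq:moments} with
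$\mathfrak{R}$ in place of $R$. Relations \eqref{eq:R} and \eqref{eq:block} hold for
the Gothic matrices as well.

\section{Concentration theory for the network}\label{sec:concentration}

\subsection{Leverage in the expected network}

We need one fact about the expected network: no single match has much leverage in it.

\begin{lemma}\label{lem:leverage}
For all $i$ and $j$,
\[
x_{ij}^\top\mathfrak{G}^{-1}x_{ij}\le r:=M+\frac{2}{\lambda_w\vee\lambda_f}.
\]
\end{lemma}

\begin{remark}
The bound $1/\lambda_w+1/\lambda_f$ is immediate from $\mathfrak{G}\succeq\Lambda$, and
it is of the same order as $r$ when the two penalties are comparable. The lemma serves
to cover very unequal penalties. Its left side is a regularized effective resistance.
For bounds on unregularized quantities of this kind in terms of inverse degrees, see
\citet{LuxburgRadlHein2014} and \citet{JochmansWeidner2019}.
\end{remark}

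\subsection{Bounds for the Gram matrix and its inverse}

Like He and Robin, we use the matrix Bernstein inequality \citep[Theorem
6.1.1]{Tropp2015}. If $S_1,\dots,S_m$ are independent, centered, symmetric
$d\times d$ matrices with $\norm{S_k}\le L$ and $\norm{\sum_k\E S_k^2}\le v$, then
\begin{equation}\label{eq:bernstein}
\Pr\Bigl\{\Bigl\Vert\sum_kS_k\Bigr\Vert\ge s\Bigr\}
\le 2d\exp\Bigl(-\frac{s^2/2}{v+Ls/3}\Bigr),\qquad s>0 .
\end{equation}
For the Gram matrix it takes the following standard form.

\begin{lemma}\label{lem:gram}
Let $H$ be a deterministic positive definite matrix such that
$\mathfrak{G}-\Lambda\preceq H$ and $x_{ij}^\top H^{-1}x_{ij}\le h$ for all $i,j$.
Then, for $s>0$,
\[
\Pr\bigl\{\norm{H^{-1/2}(G-\mathfrak{G})H^{-1/2}}\ge s\bigr\}
\le 2(n+p)\exp\Bigl(-\frac{s^2}{2h(1+s/3)}\Bigr).
\]
\end{lemma}

Choosing $H=\mathfrak{G}$ and inverting gives our key estimate. From now on, fix
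$\epsilon\in(0,1)$ and put
\[
\eta=\sqrt{3r\ln\frac{n+p}{\epsilon}} .
\]

\begin{theorem}\label{thm:R}
The event $\Omega=\{\norm{R-\mathfrak{R}}\le\eta\}$ has probability at least
$1-2\epsilon$.
\end{theorem}

\begin{remark}\label{rk:rate}
With $\epsilon=1/(n+p)$ we get $\eta^2\le18\ln(n+p)/\min(\lambda_w,\lambda_f)$. So
$\eta\to0$ whenever both penalties grow faster than $\ln(n+p)$, whatever the link
probabilities.
\end{remark}

\section{The ridge regression}\label{sec:ridge}

In view of \eqref{eq:moments}, the single event $\Omega$ controls both moments of the
estimation error.

\subsection{Bias}

\begin{theorem}\label{thm:bias}
On $\Omega$, we have
$\norm{\Lambda^{1/2}(b-\mathfrak{b})}\le\eta\norm{\Lambda^{1/2}\overline\beta}$.
In particular,
\[
\norm{b_{\mu,\lambda}-\mathfrak{b}_{\mu,\lambda}}
\le\eta\Bigl(\sqrt n\,\norm{\mu^*}+\sqrt{\lambda_f/\lambda_w}\,\sqrt p\,\norm{\phi^*}\Bigr),
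\]
and the firm analog holds.
\end{theorem}

\subsection{Variance}

\begin{theorem}\label{thm:variance}
On $\Omega$, we have
$\norm{\Lambda^{1/2}(V-\mathfrak{V})\Lambda^{1/2}}\le\eta(\sigma^2+2\norm{\Gamma})$.
In particular,
\[
\norm{V_{w,\lambda}-\mathfrak{V}_{w,\lambda}}
\le\frac{\eta}{\lambda_w}\Bigl(\sigma^2+2\bigl(|c_w|\vee|c_f|\bigr)\Bigr),
\]
and the firm analog holds.
\end{theorem}

The first inequality also covers the covariance between the worker and firm errors.

\begin{remark}
Hold $\mu^*,\phi^*,\sigma,\sigma_w,\sigma_f$ fixed, and let the two penalties grow at a
common rate faster than $\ln(n+p)$. By Remark \ref{rk:rate}, both
$\norm{b-\mathfrak{b}}/\sqrt{n+p}$ and $\norm{V-\mathfrak{V}}$ tend to zero in
probability. No upper bound on the expected degrees is needed, so the distribution of
firm sizes may be heavy-tailed.
\end{remark}

\section{Comparison with the original bounds}\label{sec:comparison}

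To write the bounds of \citet{HeRobin2026} compactly, set
\[
t=\sqrt{3M\ln\frac{n+p}{\epsilon}},\qquad
a_w=\overline\delta_w+\lambda_w,\qquad m_w=\underline\delta_w+\lambda_w,\qquad
P_w=5+16\frac{a_w}{m_w},
\]
\[
Q_w=2\sqrt{1\vee\frac{\overline\delta_w}{m_f}}+4\sqrt{\frac{a_w}{\lambda_f}},\qquad
J_w=\frac{\lambda_fa_w^{3/2}}{\lambda_w}
\Bigl(\frac{4}{\lambda_w\sqrt{\lambda_f}}+\frac{1}{m_w\sqrt{m_f}}\Bigr),
\]
with firm analogs $a_f,m_f,P_f,Q_f,J_f$. Their standing hypothesis is $t\le1$. Since
$a_w\ge\lambda_w$ and $Ma_w\ge1$, we have $r\le3Ma_w/\lambda_w$, and therefore
\begin{equation}\label{eq:eta-t}
\eta\le t\sqrt{3a_w/\lambda_w}\le 2t\,a_w/\lambda_w .
\end{equation}

\subsection{Bias and variance}

\begin{theorem}[He and Robin's Theorems 5.1 and 5.2]\label{thm:HR}
(i) With probability at least $1-2\epsilon$, the inequalities
\begin{align}
\norm{b_{\mu,\lambda}-\mathfrak{b}_{\mu,\lambda}}
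&\le\frac{a_wt}{\lambda_w^2}\Bigl[P_w\lambda_w\sqrt n\,\norm{\mu^*}
+\Bigl(P_w\sqrt{\tfrac{a_w}{m_f}}+Q_w\Bigr)\lambda_f\sqrt p\,\norm{\phi^*}\Bigr],
\label{eq:HRbias}\\
\norm{V_{w,\lambda}-\mathfrak{V}_{w,\lambda}}
&\le\frac{a_wt}{\lambda_w^2}\Bigl[P_w\sigma^2
+P_w\Bigl(\tfrac{2a_w}{\lambda_w}+\tfrac{a_w}{m_w}\Bigr)|c_w|
+J_w\Bigl(P_w\sqrt{\tfrac{a_w}{m_f}}+Q_w\Bigr)|c_f|\Bigr]
\label{eq:HRvar}
\end{align}
and their firm analogs hold simultaneously.

(ii) If $t\le1$, then with probability at least $1-3\epsilon$, inequality
\eqref{eq:HRvar} holds with $Q_w$ replaced by zero.
\end{theorem}

\begin{remark}
He and Robin allow each of the four inequalities in (i) its own failure probability,
always larger than $5\epsilon$. Part (ii) is included only because of an apparent
misprint. The worker bound in their Theorem 5.2 is displayed with $Q_f$, whereas their
proof, and symmetry with their firm bound, give $Q_w$. Part (ii) shows that the
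displayed version is true as well.
\end{remark}

\subsection{The Laplacians}

Our argument bypasses the three Laplacian inequalities of He and Robin, but they too
follow from Section \ref{sec:concentration}. Their Theorem 4.4 bounds
$\norm{\widetilde L_{w,\lambda}^{-1}-\widetilde{\mathfrak{L}}_{w,\lambda}^{-1}}$ by
$P_wa_wt/\lambda_w^2$, and similarly for firms. On $\Omega$, this norm equals
$\norm{R_{ww}-\mathfrak{R}_{ww}}/\lambda_w\le2a_wt/\lambda_w^2$ by \eqref{eq:eta-t}.
The other two concern $E_\lambda=D_{w,\lambda}^{-1/2}BD_{f,\lambda}^{-1/2}$ and
$L_{w,\lambda}=I_n-E_\lambda E_\lambda^\top$.

\begin{theorem}[He and Robin's Theorems 4.2 and 4.3]\label{thm:laplacian}
If $t\le1$, then with probability at least $1-2\epsilon$,
\[
\norm{E_\lambda-\mathfrak{E}_\lambda}\le4t,\qquad
\norm{L_{w,\lambda}-\mathfrak{L}_{w,\lambda}}\le8t,\qquad
\norm{L_{w,\lambda}^{-1}-\mathfrak{L}_{w,\lambda}^{-1}}\le10t\,(a_w/\lambda_w)^2,
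\]
and the firm analogs hold.
\end{theorem}

The original statements have $16$ in place of $10$ and failure probabilities larger than
$3\epsilon$.

\section{Conclusion}

The deterministic equivalents of He and Robin follow from one relative error bound for
the penalized Gram matrix. Neither the block structure of the network nor its largest
degree plays a role. Like the original bounds, ours rely on penalties that grow with the
network: $\eta<1$ requires $\lambda_w\vee\lambda_f>6\ln(n+p)$. They say nothing about the
smaller penalties that cross-validation selects in the simulations of
\citet{HeRobin2026}.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:leverage}}\label{app:leverage}

Let $e_i$ be the $i$th coordinate vector of $\mathbb{R}^n$ and $q$ the $j$th column of
$\mathfrak{B}\mathfrak{D}_{f,\lambda}^{-1}$. The entries
$q_k=p_{kj}/(\E d_{\cdot j}+\lambda_f)$ are nonnegative and sum to at most one, so
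$\norm{e_i-q}^2\le1+\norm{q}^2\le2$. By \eqref{eq:block},
\[
x_{ij}^\top\mathfrak{G}^{-1}x_{ij}
=\frac{1}{\E d_{\cdot j}+\lambda_f}
+(e_i-q)^\top\widetilde{\mathfrak{L}}_{w,\lambda}^{-1}(e_i-q)
\le M+\frac{2}{\lambda_w}.
\]
Exchanging workers and firms gives the bound $M+2/\lambda_f$. \qed

\subsection{Proof of Lemma \ref{lem:gram}}

Let $z_{ij}=H^{-1/2}x_{ij}$, so that $\norm{z_{ij}}^2\le h$. The matrix in the lemma is
the sum of the independent centered matrices $S_{ij}=(d_{ij}-p_{ij})z_{ij}z_{ij}^\top$.
They satisfy $\norm{S_{ij}}\le h$ and
\[
\sum_{i,j}\E S_{ij}^2
=\sum_{i,j}p_{ij}(1-p_{ij})\norm{z_{ij}}^2z_{ij}z_{ij}^\top
\preceq h\,H^{-1/2}(\mathfrak{G}-\Lambda)H^{-1/2}\preceq hI .
\]
Apply \eqref{eq:bernstein} with $L=v=h$. \qed

\subsection{Proof of Theorem \ref{thm:R}}

Both $R$ and $\mathfrak{R}$ lie between $0$ and $I$, so $\norm{R-\mathfrak{R}}\le1$ and we
may assume $\eta<1$. By Lemma \ref{lem:leverage}, we can apply Lemma \ref{lem:gram} with
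$H=\mathfrak{G}$, $h=r$ and $s=\eta$. Outside an event of probability at most
$2(n+p)e^{-\eta^2/(3r)}=2\epsilon$, it gives
\[
(1-\eta)\mathfrak{G}\preceq G\preceq(1+\eta)\mathfrak{G}.
\]
Inversion reverses the order of positive definite matrices, so
$(1-\eta)G^{-1}\preceq\mathfrak{G}^{-1}\preceq(1+\eta)G^{-1}$. Multiplying on both sides
by $\Lambda^{1/2}$ yields $-\eta R\preceq\mathfrak{R}-R\preceq\eta R$. The claim follows
because $R\preceq I$. \qed

\subsection{Proof of Theorems \ref{thm:bias} and \ref{thm:variance}}\label{app:moments}

By \eqref{eq:moments},
\begin{align*}
\Lambda^{1/2}(b-\mathfrak{b})&=-(R-\mathfrak{R})\Lambda^{1/2}\overline\beta,\\
\Lambda^{1/2}(V-\mathfrak{V})\Lambda^{1/2}
&=\sigma^2(R-\mathfrak{R})+(R-\mathfrak{R})\Gamma R+\mathfrak{R}\Gamma(R-\mathfrak{R}).
\end{align*}
Taking norms and using $\norm{R},\norm{\mathfrak{R}}\le1$ proves the first inequality of
each theorem. For the others, restrict to the worker or firm block, and note that
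$\norm{\Gamma}=|c_w|\vee|c_f|$ and
$\norm{\Lambda^{1/2}\overline\beta}\le\sqrt{\lambda_wn}\,\norm{\mu^*}+\sqrt{\lambda_fp}\,\norm{\phi^*}$.
\qed

\subsection{Proof of Theorem \ref{thm:HR}}

\paragraph{Part (i)}
On $\Omega$, Theorems \ref{thm:bias} and \ref{thm:variance} and inequality
\eqref{eq:eta-t} give \eqref{eq:HRbias} and \eqref{eq:HRvar} with the square brackets
replaced by
\[
2\lambda_w\sqrt n\,\norm{\mu^*}+2\sqrt{\lambda_w/\lambda_f}\;\lambda_f\sqrt p\,\norm{\phi^*}
\qquad\text{and}\qquad 2\sigma^2+4|c_w|+4|c_f| .
\]
These are smaller term by term. Indeed $P_w\ge21$, and $a_w\ge\lambda_w$ implies
$Q_w\ge4\sqrt{\lambda_w/\lambda_f}$ and $J_w\ge4\sqrt{\lambda_f/\lambda_w}$, so that
$J_wQ_w\ge16$. The firm analogs hold on $\Omega$ by symmetry.

\paragraph{Part (ii)}
A sum $d$ of independent Bernoulli variables with mean $\delta$ satisfies
$\Pr\{d\ge\delta+s\}\le e^{-s^2/(2\delta+2s/3)}$ and
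$\Pr\{d\le\delta-s\}\le e^{-s^2/(2\delta)}$ \citep[Theorems 2.1 and 2.8]{JLR2000}. Let $d$
be the degree of a node with penalty $\lambda$, and put $y=\delta+\lambda$. Taking $s=y$
and $s=5y/6$ shows that each of the events $\{d+\lambda\ge2y\}$ and $\{d+\lambda\le y/6\}$
has probability at most $e^{-y/3}$. This is at most $\epsilon/(n+p)$, since $y\ge1/M$ and
$t\le1$. Excluding the first event for every worker and the second for every firm, we get
$\norm{D_{w,\lambda}}\norm{D_{f,\lambda}^{-1}}\le12a_w/m_f$ with probability at least
$1-\epsilon$.

By \eqref{eq:block} and $BD_{f,\lambda}^{-1}B^\top\preceq D_{w,\lambda}$, we then have
\[
\norm{R_{wf}}^2\le\frac{\lambda_f}{\lambda_w}\norm{BD_{f,\lambda}^{-2}B^\top}
\le\frac{\lambda_f}{\lambda_w}\norm{D_{w,\lambda}}\norm{D_{f,\lambda}^{-1}}\le12\rho^2,
\qquad \rho:=\sqrt{\frac{\lambda_fa_w}{\lambda_wm_f}},
\]
and in the same way $\norm{\mathfrak{R}_{wf}}\le\rho$. The worker block of
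\eqref{eq:moments} is
$\lambda_wV_{w,\lambda}=\sigma^2R_{ww}+c_wR_{ww}^2+c_fR_{wf}R_{wf}^\top$. If $\Omega$ also
occurs, it follows that
\[
\norm{V_{w,\lambda}-\mathfrak{V}_{w,\lambda}}
\le\frac{\eta}{\lambda_w}\bigl(\sigma^2+2|c_w|+5\rho|c_f|\bigr)
\le\frac{a_wt}{\lambda_w^2}\bigl(2\sigma^2+4|c_w|+10\rho|c_f|\bigr).
\]
This suffices, because $J_wP_w\sqrt{a_w/m_f}\ge84\rho$. \qed

\subsection{Proof of Theorem \ref{thm:laplacian}}

Let $D=\diag(D_{w,\lambda},D_{f,\lambda})$ and
$\Delta=\mathfrak{D}^{-1/2}(G-\mathfrak{G})\mathfrak{D}^{-1/2}$. The inequality
$(u+v)^2\le2u^2+2v^2$ gives $\mathfrak{G}-\Lambda\preceq2\mathfrak{D}$, so Lemma
\ref{lem:gram} applies with $H=2\mathfrak{D}$ and $h=M$. Take $s=7t/8$ if $t\le1/2$, and
$s=t$ otherwise. In both cases $s^2/(2+2s/3)\ge t^2/3$, so $\norm{\Delta}\le2s$ with
probability at least $1-2\epsilon$. We work on this event.

The matrix $A=D^{-1/2}GD^{-1/2}-I$ has zero diagonal blocks and off-diagonal blocks
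$E_\lambda$ and $E_\lambda^\top$. Its spectrum is symmetric about zero and $A\succeq-I$,
so $\norm{E_\lambda}=\norm{A}\le1$. Likewise $\norm{\mathfrak{E}_\lambda}\le1$, which
proves the first bound when $t>1/2$.

For $t\le1/2$, put $T=(D\mathfrak{D}^{-1})^{1/2}$. Split $\Delta$ into its diagonal part
$\Delta_0=T^2-I$ and its off-diagonal part $\Delta_1=TAT-\mathfrak{A}$. Changing the sign
of the firm coordinates shows that $\norm{\Delta_0-\Delta_1}=\norm{\Delta}$. By the
parallelogram law, $\norm{\Delta_0z}^2+\norm{\Delta_1z}^2\le\norm{\Delta}^2$ for every
unit vector $z$. As $\norm{\Delta_0}\le7/8$, the diagonal entries of $T+I$ lie in
$[4/3,8/3]$, whence $\norm{(T-I)z}\,\norm{(T+I)z}\le2\norm{\Delta_0z}$. Therefore
\[
|z^\top(A-\mathfrak{A})z|=|z^\top\Delta_1z-z^\top(T-I)A(T+I)z|
\le\norm{\Delta_1z}+2\norm{\Delta_0z}\le\sqrt5\cdot\tfrac74t\le4t,
\]
and $\norm{E_\lambda-\mathfrak{E}_\lambda}=\norm{A-\mathfrak{A}}\le4t$.

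Next,
$\norm{L_{w,\lambda}-\mathfrak{L}_{w,\lambda}}\le2\norm{E_\lambda-\mathfrak{E}_\lambda}\le8t$.
This norm is also at most one, since both matrices lie between $0$ and $I$. (Up to this
point the penalties may be zero, provided the normalized matrices are defined.) Finally,
$L_{w,\lambda}^{-1}=D_{w,\lambda}^{1/2}\widetilde L_{w,\lambda}^{-1}D_{w,\lambda}^{1/2}$
has norm at most $\norm{D_{w,\lambda}}/\lambda_w\le(1+2t)a_w/\lambda_w$, and
$\norm{\mathfrak{L}_{w,\lambda}^{-1}}\le a_w/\lambda_w$. Hence
\[
\norm{L_{w,\lambda}^{-1}-\mathfrak{L}_{w,\lambda}^{-1}}
=\norm{L_{w,\lambda}^{-1}(\mathfrak{L}_{w,\lambda}-L_{w,\lambda})\mathfrak{L}_{w,\lambda}^{-1}}
\le(1+2t)\min(1,8t)\frac{a_w^2}{\lambda_w^2}\le10t\,\frac{a_w^2}{\lambda_w^2}.
\]
The firm analogs hold on the same event. \qed

\end{document}
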